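# Velocity Averaging and the Convergence of Deterministic Critically Damped Langevin Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critically damped Langevin Diffusions (CLDs) add a velocity to score-based generative models, but existing convergence bounds show no gain from it. We prove a gain for deterministic sampling. Suppose that the CLD score is expressed through an ordinary $d$-dimensional noise predictor, which is $L$-Lipschitz, is bounded by $\tilde O(\sqrt d)$ and has $L_2$ error $M$. For every data distribution with a finite first moment, the early-stopped probability flow of CLD with step size $h$ then has total variation error $\tilde O\big(L\sqrt d\,(M+L\sqrt d\,h)^{1/2}\big)$. No corrector, Jacobian accuracy or bound on second derivatives is needed. This rate holds for classical CLD with zero initial velocity. A Gaussian initial velocity or moderate noise on the position costs a power of the final noise level. By contrast, DDIM can fail with the same predictor when $M$ is exponentially small in $\min(L,d)$, up to a polynomial factor. So can CLD, if its network depends freely on both position and velocity. For the law in phase space, the exponent $1/2$ of $M$ is optimal.

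## 1 Introduction

Score matching controls the mean square error of a learned score under the noised data. The task of the theory is to identify the samplers for which this is enough.

**Score-based Generative Models (SGMs).** For stochastic samplers it is enough (Chen et al., 2023a), and even the optimal number of score evaluations is known (Wang and Zhang, 2026). Less is known for the probability flow ODE (Song et al., 2021b) and its discretization DDIM (Song et al., 2021a). Polynomial guarantees for general data have required an additional ingredient. Chen et al. (2023b) assume a Lipschitz score estimate, insert stochastic correctors, and raise the question of whether these are needed. Li et al. (2024) assume that the Jacobian of the score is learned accurately. Huang et al. (2024) obtain an error of order $d^{3/4}\sqrt M$ for compactly supported data, assuming that the network has bounded second derivatives. Examples of Li et al. (2024) and Zhou (2026) show that a small score error alone is insufficient.

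**Critically damped Langevin Diffusion (CLD).** Dockhorn et al. (2022) couple the data to a velocity and report improved samples, with both stochastic and deterministic solvers. The stochastic sampler has been analyzed in total variation and relative entropy (Chen et al., 2023a; Conforti et al., 2025), in Rényi divergence (Liu et al., 2026) and in Wasserstein distance (Strasman et al., 2025). Strasman et al. point out that the available bounds do not explain any benefit of the kinetic dynamics. They also suggest that a network architecture adapted to phase space might reduce the effect of the score error. These two questions are our starting point.

**Contributions.** Theorem 3.2 shows that the deterministic CLD sampler is polynomially stable under $L_2$ score error. The network must be bounded and Lipschitz, and must read only the linear combination of position and velocity that is sufficient for the data. This parameterization is due to Chen et al. (2025) and contains the exact score. The data need only a first moment.

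Two constructions complete the picture. Proposition 3.4 shows that stability can fail at exponentially small errors if the velocity is removed, or if the network reads the whole state. The same network can therefore succeed in CLD and fail in DDIM. Proposition 3.5 shows that, in phase space, the square root in our bound and a polynomial dependence on $L$ and $d$ are necessary.

The mechanism is velocity averaging, which comes from kinetic theory (Golse et al., 1988). Exchanging a velocity for a later position is a familiar device there; see Han-Kwan (2010) for Lipschitz forces. Here the rough field acts on the position itself and has a divergence that is not small. For ordinary continuity equations, such fields destroy strong stability (De Lellis et al., 2016). We handle them by a two-time change of measure and a self-bounding chaining argument. Restarting the comparison on short windows follows Chen et al. (2023b).

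## 2 Notation and Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for a standard Gaussian density, $\mathcal L(Z)$ for the law of $Z$, and $\|\cdot\|_p$ for the $L_p$ norm. The sub-exponential norm is $\|Z\|_{\psi_1}=\inf\{b>0:\mathbb E e^{|Z|/b}\le2\}$, so that $\|Z\|_p\le Cp\|Z\|_{\psi_1}$. Laws are identified with their densities. The notation $\tilde O$ hides logarithms, including those of the first moment of the data and of the final noise level.

**Score-based Generative Models.** Let $X\sim\pi_{\rm data}$ and $G\sim\mathcal N(0,\mathbf I_d)$ be independent, and let $q_s$ be the density of $X+sG$. The exact noise predictor is
$$g_s(y)=\mathbb E[G\mid X+sG=y]=-s\nabla\log q_s(y).$$
Its learned approximation is denoted by $\hat g_s$.

**Kinetic Ornstein–Uhlenbeck.** We use the forward process of Strasman et al. (2025):
$$d\mathbf U_t=A\mathbf U_t\,dt+\Sigma_\varepsilon\,dB_t,\qquad A=\begin{pmatrix}0&a^2\\-1&-2a\end{pmatrix},\qquad \Sigma_\varepsilon=\begin{pmatrix}\varepsilon&0\\0&\sigma\end{pmatrix},$$
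started from $\pi_{\rm data}\otimes\mathcal N(0,v^2\mathbf I_d)$. Here $a,\sigma>0$ and $\varepsilon,v\ge0$, and $2\times2$ matrices act on the two blocks of $\mathbb R^{2d}$. Classical CLD has $\varepsilon=0$.

Given $X$, the vector $e^{-tA}\mathbf U_t$ is Gaussian with mean $(X,0)$ and covariance $\Gamma_t\otimes\mathbf I_d$, where
$$\Gamma_t=\operatorname{diag}(0,v^2)+\int_0^te^{-rA}\Sigma_\varepsilon^2e^{-rA^\top}dr .$$
Set $m_t=\Gamma_t^{12}/\Gamma_t^{22}$ and $s_t^2=\det\Gamma_t/\Gamma_t^{22}$. For a state $u$ with $e^{-tA}u=(u^1,u^2)$, define
$$y=u^1-m_tu^2,\qquad w=-u^2/\sqrt{\Gamma_t^{22}} .$$
In these coordinates, $\mathbf U_t$ has law $f_{s_t}$, where $f_s=q_s\otimes\gamma$. Thus $y$ is an ordinary noisy observation of $X$, and $w$ is independent noise.

**CLD-based SGMs.** The score of $\mathbf U_t$ is determined by $g_{s_t}$. Following Chen et al. (2025), we approximate it by
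$$\hat{\mathsf s}_t(u)=-s_t^{-1}(\partial_uy)^\top\hat g_{s_t}(y)-(\partial_uw)^\top w,\tag{1}$$
which is exact when $\hat g=g$. The deterministic sampler solves, backward in time,
$$\dot u_t=Au_t-\tfrac12\Sigma_\varepsilon^2\,\hat{\mathsf s}_t(u_t).\tag{2}$$

## 3 Convergence of Deterministic CLDs

### 3.1 Motivation

Along a deterministic flow, the log-likelihood ratio between the true and generated laws accumulates the divergence of the score error. An error such as $M\sin(Ly/M)$ is uniformly small, yet its divergence is of order $L$. In DDIM, the input of the network determines the whole trajectory, so the oscillations can travel with the samples and compress them steadily.

In CLD, the input $y$ also moves in a direction $w$ that the network does not see. Trajectories then cross the oscillations, and the divergence should average out. The difficulty is that the trajectories themselves depend on the error, and no fresh randomness is ever added.

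### 3.2 Settings: Dynamics and Backward Discretization

**Reduced dynamics.** The following proposition is proved in Appendix A.

**Proposition 3.1.** *Let $0\le\varepsilon\le a\sigma$. Then $s_t$ increases from $0$ to $\infty$. In the time $\theta=-\log s_t$, equation (2) reads*
$$\frac{dy}{d\theta}=s\,\big(\Omega w-\hat g_s(y)\big),\qquad \frac{dw}{d\theta}=-\Omega\,\hat g_s(y),\tag{3}$$
*for a continuous function $\Omega>0$ of time that does not depend on the data. If $\varepsilon=v=0$, then $\Omega$ and $1/\Omega$ are bounded by a universal constant. In general, for $s_*\le1$, both are at most $Cs_*^{-C}$ on $\{s\ge s_*\}$, with $C=C(a,\sigma,\varepsilon,v)$.*

In the backward SDE with score (1), the term in $w$ cancels from the equation for $y$. That coordinate is then a time change of the standard backward diffusion. The effect studied here is specific to the ODE.

**Backward discretization.** From now on, integer subscripts refer to the grid $s_k=s_0e^{-kh}$, $0\le k\le N$. Write $T=Nh$, and write $q_k,f_k,g_k,\hat g_k$ for the objects at level $s_k$.

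Freeze the denoised value $\hat x=y_k-s_k\hat g_k(y_k)$ during one step of (3). The pair $((y-\hat x)/s,w)$ then rotates by the angle $\omega_k=\int\Omega\,d\theta$, the integral being over that step. This gives
$$y_{k+1}=y_k-\alpha_k\hat g_k(y_k)+\beta_kw_k,\qquad w_{k+1}=\cos\omega_k\,w_k-\sin\omega_k\,\hat g_k(y_k),\tag{4}$$
with $\alpha_k=s_k-s_{k+1}\cos\omega_k$ and $\beta_k=s_{k+1}\sin\omega_k$. This is an exponential integrator of the kind used by Zhang et al. (2023) and Chen et al. (2025). The choice $\omega_k=0$ gives DDIM.

**Generative model.** Write $z_k=(y_k,w_k)$ and $z_{k+1}=\Phi_k(z_k)$. The only random input is $z_0\sim\mathcal N(0,s_0^2\mathbf I_d)\otimes\gamma$. Each step calls the network once.

### 3.3 Assumptions

**H1.** There is $\kappa\ge1$ such that $h/\kappa\le\omega_k\le\kappa h$ for all $k$.

By Proposition 3.1, H1 holds with a universal $\kappa$ when $\varepsilon=v=0$. It holds with $\kappa\le Cs_N^{-C}$ when $\varepsilon\le a\sigma$ and $s_N\le1$.

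**H2.** There are $L\ge1$ and $R\ge\sqrt d$ such that each $\hat g_k$ is $(L/s_k)$-Lipschitz and $|\hat g_k|\le R$.

**H3.** There is $M\in(0,1]$ such that the errors $e_k=\hat g_k-g_k$ satisfy $\|e_k\|_{L_2(q_k)}\le M$.

In H3, the error is measured under the noised data, so it is the quantity that training controls. Boundedness in H2 can be enforced by projecting the output of the network onto a ball. This preserves the Lipschitz constant. By Jensen's inequality and Gaussian concentration, it increases the error by at most
$$\|(|G|-R)_+\|_2\le\sqrt2\,e^{-(R-\sqrt d)^2/4}.\tag{5}$$
Hence $R=\sqrt d+2\sqrt{\log(1/M)}$ only changes $M$ by a constant factor.

### 3.4 Main Results

Define the divergence error and its size by
$$\Delta_k=g_k\cdot e_k-s_k\operatorname{div}e_k,\qquad D=\max\big\{M,\ \max_k\|\Delta_k\|_{L_2(q_k)}\big\}.$$
We do not assume that $D$ is small.

**Theorem 3.2.** *Assume H1–H3, $\mathbb E|X|<\infty$ and $T\ge1$. Let $K=LR$ and $\ell=4+\log(K/M)$. There is a universal constant $C$ such that*
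$$\mathrm{TV}\big(\mathcal L(z_N),f_N\big)\le\frac{\mathbb E|X|}{s_0}+C\kappa^CT\Big(\ell^{3/2}\sqrt{KD\,(M+hD)}+hK^2\Big).\tag{6}$$
*Moreover $D\le CK$, and therefore*
$$\mathrm{TV}\big(\mathcal L(z_N),f_N\big)\le\frac{\mathbb E|X|}{s_0}+C\kappa^C\,T\,\ell^{3/2}K\sqrt{M+Kh}.\tag{7}$$

*Proof.* Implied constants, and the inverses of the small constants $c$ and $c_*$, are polynomial in $\kappa$. We may assume $Kh\le c$, since otherwise both bounds are trivial.

The initial law is within $\mathbb E|X|/s_0$ of $f_0$, by convexity and the bound on total variation between shifted Gaussians. A measurable map cannot increase total variation. If we split the steps into consecutive windows, it therefore suffices to add up the errors of the windows, each started from the exact law.

Let $\tau=c_*/(K\ell^2)$. If $h\le\tau$, use at most $3T/\tau$ windows of duration at most $\tau$. By Lemma B.5, their total error is
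$$\lesssim\frac T\tau\Big(\sqrt{\tau\ell D(M+hD)}+\tau(M+hK^2)\Big).$$
This gives (6), because $M\le D$.

If $h>\tau$, use windows of one step. By Lemma B.1, their total error is $\lesssim T(D+hK^2)$. Since $D\le D\sqrt{h/\tau}$, this again gives (6).

Lemma B.1 also gives $D\le CK$. As $hK^2\le K\sqrt{Kh}$, the bound (7) follows. ∎

For $\varepsilon=v=0$ and $R=\tilde O(\sqrt d)$, accuracy $\delta$ is thus reached, up to logarithms, with
$$M\asymp\frac{\delta^2}{L^2d},\qquad N\asymp\frac{L^3d^{3/2}}{\delta^2}.$$
The refined bound (6) also applies to smoother networks. If $D=O(M^\beta)$ with $\beta<1$, then the score term is $\tilde O(M^{(1+\beta)/2})$ as $h\to0$, for fixed $K$. The usual estimate by the integrated divergence error gives only $O(M^\beta)$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $\mathcal E$ be the right-hand side of (7).*

1. *If $\mathbb E|X|^2<\infty$ and $\Pi$ is the projection onto the centered ball of radius $\varrho$, then*
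$$\mathcal W_2\big(\pi_{\rm data},\mathcal L(\Pi y_N)\big)\le\|(|X|-\varrho)_+\|_2+s_N\sqrt d+2\varrho\sqrt{\mathcal E}.$$
2. *Suppose that H2, H3 and $\kappa^{-1}\le\Omega\le\kappa$ hold at all levels in $[s_N,s_0]$, and that $\hat g_s(y)$ is continuous in $s$. Then the solution of the ODE (3) satisfies (7) with $h=0$.*

*Proof.* For the first claim, pass through $\Pi X$ and $\Pi(X+s_NG)$, and use $\mathcal W_2^2\le4\varrho^2\,\mathrm{TV}$ on the ball. For the second, the consistent one-step scheme (4) converges to the solution of the Lipschitz ODE for each initial point. Total variation is lower semicontinuous under weak convergence. ∎

### 3.5 Lower Bounds

In the next two statements, $c,C>0$ depend only on $\kappa\ge1$. The proofs are in Appendix C. The first statement shows that the network must be kept from seeing the whole state, even for Gaussian data.

**Proposition 3.4.** *Let $\pi_{\rm data}=\mathcal N(0,\mathbf I_d)$, $0\le\omega_k\le\kappa h$, $s_0\ge1$ and $s_N\le1/(2\kappa)$. Let $L,d\ge C$ and $h\le c/(L+T)$. There are predictors $\hat g_k(y,w)$, $L$-Lipschitz in $(y/s_k,w)$ and bounded by $L\sqrt d$, such that*
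$$\|\hat g_k-g_k\|_{L_2(f_k)}\le L\sqrt d\,e^{-c\min(L,d)},$$
*while scheme (4), run with these predictors, satisfies*
$$\mathrm{TV}(\mathcal L(y_N),q_N)\ge4/5,\qquad\mathcal W_2(\mathcal L(y_N),q_N)\ge\sqrt d/200 .$$
*For DDIM, that is $\omega_k\equiv0$, the predictors depend on $y$ only.*

For example, take $L=s_0=1/s_N=d$ and $h\asymp d^{-9}$. The predictors that defeat DDIM have error $e^{-cd}$, and satisfy H2 and H3 with $K=d^{5/2}$ and $M=d^{-7}$. By (7), CLD with $\varepsilon=v=0$, the same grid and the same predictors has total variation error tending to zero.

**Proposition 3.5.** *Let $X=0$, $T\ge1$ and $L\ge1$, and assume H1. Suppose that $0<L\sqrt d\,M\le c$ and $h\le M/(L\sqrt d)$. There are predictors satisfying H2 and H3 with constants $2L$, $R=C\sqrt{d+\log(1/M)}$ and $2M$, such that*
$$\mathrm{TV}(\mathcal L(z_N),f_N)\ge c\,(L\sqrt d\,M)^{1/2}.$$

For bounded $\kappa$ and small steps, the score error that can be tolerated at a small fixed accuracy in phase space therefore lies between $(L\sqrt d)^{-2}$ and $(L\sqrt d)^{-1}$, up to logarithms.

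## 4 Discussion

The coordinate $w$ carries no information about the data. It helps because it moves the input of the network in a direction that the network cannot anticipate. This suggests a design rule: give the network the sufficient statistic and nothing else.

The advantage proved here is a worst-case advantage among deterministic samplers. Stochastic samplers need no Lipschitz assumption and depend linearly on $M$. The exponential separation also uses predictors without polynomial bounds on their second derivatives, as the result of Huang et al. (2024) leads one to expect. We make no empirical claim about trained networks. The exact powers of $L$ and $d$, the optimal exponent of $M$ for the law of $y_N$ alone, and the range $\varepsilon>a\sigma$ remain open.

## References

- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., Zhang, A. R. (2023a). Sampling is as easy as learning the score. arXiv:2209.11215.
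- Chen, S., Chewi, S., Lee, H., Li, Y., Lu, J., Salim, A. (2023b). The probability flow ODE is provably fast. arXiv:2305.11798.
- Chen, T., Zheng, H., Berthelot, D., Gu, J., Susskind, J., Zhai, S. (2025). TADA: Improved diffusion sampling with training-free augmented dynamics. arXiv:2506.21757.
- Conforti, G., Durmus, A., Gentiloni Silveri, M. (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*
- De Lellis, C., Gwiazda, P., Świerczewska-Gwiazda, A. (2016). Transport equation with integral terms. arXiv:1602.03193.
- Dockhorn, T., Vahdat, A., Kreis, K. (2022). Score-based generative modeling with critically-damped Langevin diffusion. *ICLR*.
- Golse, F., Lions, P.-L., Perthame, B., Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76.
- Han-Kwan, D. (2010). $L^1$ averaging lemma for transport equations with Lipschitz force fields. arXiv:1011.6032.
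- Huang, D. Z., Huang, J., Lin, Z. (2024). Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.
- Kontorovich, A. (2025). On the tensorization of the variational distance. *Electron. Commun. Probab.*
- Li, G., Wei, Y., Chi, Y., Chen, Y. (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Liu, W., Mazuelas, S., Yu, G., Liao, R., Wang, L., Shen, Y. (2026). Convergence of denoising diffusion probabilistic models: a Rényi divergence perspective. arXiv:2610.24984.
- Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.
- Song, J., Meng, C., Ermon, S. (2021a). Denoising diffusion implicit models. *ICLR*.
- Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S., Poole, B. (2021b). Score-based generative modeling through stochastic differential equations. *ICLR*.
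- Strasman, S., Surendran, S., Boyer, C., Le Corff, S., Lemaire, V., Ocello, A. (2025). Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419.
- Wang, S., Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Zhang, Q., Tao, M., Chen, Y. (2023). gDDIM: Generalized denoising diffusion implicit models. *ICLR*.
- Zhou, Y. (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

---

# Supplementary Material

## A Forward Process: Proof of Proposition 3.1

*Step 1: the equations.* Put $\mathbf l=(1,-m_t)^\top/s_t$ and $\mathbf n=(0,-1)^\top/\sqrt{\Gamma^{22}_t}$. Direct differentiation gives
$$\mathbf l^\top\dot\Gamma\mathbf l=\frac{2\dot s}s,\qquad \mathbf n^\top\dot\Gamma\mathbf n=\frac{\dot\Gamma^{22}}{\Gamma^{22}},\qquad 2\lambda:=\mathbf l^\top\dot\Gamma\mathbf n=-\frac{\dot m\sqrt{\Gamma^{22}}}s .$$
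For $\tilde u=e^{-tA}u$, equation (2) becomes $d\tilde u/dt=\frac12\dot\Gamma(\mathbf l\,\hat g+\mathbf n\,w)$. Differentiating the definitions of $y$ and $w$, we obtain
$$\dot y=(\dot s\,\hat g+s\lambda w)-2s\lambda w,\qquad\dot w=\lambda\hat g .$$
Once $\dot s>0$ is known, this is (3) with $\Omega=\lambda s/\dot s=\mathbf l^\top\dot\Gamma\mathbf n/\mathbf l^\top\dot\Gamma\mathbf l$. In the backward SDE the term in parentheses is doubled, so $w$ cancels. The noise on $y$ then has variance rate $2s\dot s$, as in the standard backward diffusion.

*Step 2: positivity.* We have
$$e^{-tA}=e^{at}\begin{pmatrix}1-at&-a^2t\\t&1+at\end{pmatrix}.$$
The direction of the second column varies with $t$, so $\Gamma_t$ is positive definite for $t>0$. With $b=\varepsilon^2/(a\sigma)^2\le1$,
$$\frac{\dot\Gamma^{12}_t}{\dot\Gamma^{22}_t}=a\big(\varphi(at)-1\big),\qquad\varphi(x)=\frac{1+(1+b)x}{1+2x+(1+b)x^2}.$$
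The numerator of $\varphi'$ is $b-(1+(1+b)x)^2$, which is negative for $x>0$. The ratio therefore decreases strictly from $0$.

Now $m_t$ is an average of the past values of this ratio, with weights $\dot\Gamma^{22}_r\,dr$ and an atom $v^2$ at time $0$. Thus $m_t>\dot\Gamma_t^{12}/\dot\Gamma_t^{22}$, which means $\dot m_t<0$ and $\lambda>0$. Since $\dot\Gamma$ is positive semidefinite, $\dot s>0$ as well.

*Step 3: large times.* The covariance $C_t=e^{tA}\Gamma_te^{tA^\top}$ converges to the stationary covariance
$$C_\infty=\frac14\begin{pmatrix}5\varepsilon^2/a+a\sigma^2&-2\varepsilon^2/a^2\\-2\varepsilon^2/a^2&(\varepsilon^2+a^2\sigma^2)/a^3\end{pmatrix}.$$
The vector $\mu_t=e^{tA}(1,0)^\top$ tends to $0$, with limiting direction $(a,-1)$. Hence $s_t^{-2}=\mu_t^\top C_t^{-1}\mu_t\to0$.

The vectors $e^{-tA^\top}\mathbf l$ and $e^{-tA^\top}\mathbf n$ are orthonormal for the form $C_t$. The first is parallel to $C_t^{-1}\mu_t$, and the second is perpendicular to $\mu_t$. Up to sign, $2\lambda$ therefore converges to a nonzero multiple of
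$$(1,a)\,\Sigma_\varepsilon^2\operatorname{adj}(C_\infty)\,(a,-1)^\top=-\frac{(\varepsilon^2+a^2\sigma^2)^2}{4a^2}\ne0 .$$
By Cauchy–Schwarz, the finite limit of $\mathbf l^\top\dot\Gamma\mathbf l$ is also nonzero. So $\Omega$ has a finite positive limit.

*Step 4: small times.* We have $s_t^2\le\Gamma_t^{11}\to0$. Both $s_t^2$ and $\Omega^2$ are meromorphic at $t=0$ and not identically zero. Hence $\Omega$ is comparable to a power of $s_t$ near $0$, which proves the general bound.

If $\varepsilon=v=0$, scaling shows that $\Omega$ is a fixed function of $at$. As $t\to0$,
$$\Gamma^{22}_t\sim\sigma^2t,\qquad \dot m_t\to-a^2/2,\qquad s_t^2\sim\sigma^2a^4t^3/12 .$$
Thus $\Omega\to1/\sqrt3$, and the universal bound follows by continuity. ∎

## B Proof of Theorem 3.2

In Appendices B and D, implied constants, $C$ and $1/c$ are at most $C_0\kappa^{C_0}$, with $C_0$ universal. We assume $Kh\le c$ and set $\tau=c_*/(K\ell^2)$. The constant $c_*$ is chosen last, and $1/c_*$ is also polynomial in $\kappa$.

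We study one window. The assumptions and $D$ are invariant under a common rescaling of $X$, $y$ and $s$. After relabeling, we may assume that $s_k=e^{-kh}\in[1/2,1]$ for $0\le k\le n$. Then $0\le\alpha_k\lesssim h$ and $\beta_k\asymp h$.

For a bi-Lipschitz bijection $\Psi$ of $\mathbb R^{2d}$, its **ratio from $f_j$ to $f_k$** is
$$r(z)=\frac{f_k(\Psi(z))\,|\det\nabla\Psi(z)|}{f_j(z)} .$$
The map $\Psi$ sends the law $rf_j$ to $f_k$. Ratios multiply under composition. The total variation distance between $f_k$ and the image of $f_j$ is $\mathbb E_{f_j}(1-r)_+\le\mathbb E_{f_j}|\log r|$. All derivatives are understood almost everywhere.

We call a Lipschitz map $\Psi=\mathrm{id}+u$ **$t$-small** if $|u(y,w)|\le Lt(R+|w|)$ and one of the following holds:

- $u$ is $Lt$-Lipschitz;
- one off-diagonal block of $\nabla u$ vanishes identically, and both diagonal blocks have operator norm at most $Lt$.

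Each $\Phi_k$ is $Ch$-small of the first kind. Lemma D.1 controls the ratio of any small map.

### B.1 Likelihood ratios along the flow

**Lemma B.1 (One step).** *Under $f_k$, we have $\|\Delta_k\|_{\psi_1}\le C_0K$. The ratio $r_k$ of $\Phi_k$ from $f_k$ to $f_{k+1}$ satisfies*
$$\|\log r_k-h\Delta_k\|_2\lesssim hM+h^2K^2 .$$

*Proof.* Condition on $X$, and write $y=X+s_kG$ and $\zeta=(G,w)$. Let $\mathcal DV=\operatorname{div}V-\zeta\cdot V$. In these coordinates, the displacement $\bar u$ of Lemma D.1 is
$$\bar u=\big((e^h-1)G-(e^h-\cos\omega_k)\hat g_k+\sin\omega_k\,w,\ \ (\cos\omega_k-1)w-\sin\omega_k\,\hat g_k\big).$$
Expanding the scalar coefficients and using Lemma D.1(i),
$$\mathcal D\bar u=h\,\mathcal D(G-\hat g_k,0)+\omega_k\,w\cdot(\hat g_k-G)+O_{L_2}(h^2K).$$
We have $\mathbb E[G\mid y]=g_k$. Differentiating $q_k$ twice gives $\mathbb E[|G|^2-d\mid y]=|g_k|^2-s_k\operatorname{div}g_k$. Therefore
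$$\mathbb E[\mathcal D(G-\hat g_k,0)\mid y]=\mathbb E[d-|G|^2+G\cdot\hat g_k-s_k\operatorname{div}\hat g_k\mid y]=\Delta_k(y).$$
The first claim follows from Lemma D.1(i) and Jensen's inequality, and does not involve $h$. The second follows from Lemma D.1(ii), since $\|w\cdot e_k\|_2\le M$. ∎

For the rest of this appendix, assume $nh\le\tau$, and let $\mathbb P$ be the law of the trajectory started from $z_0\sim f_0$. For $0\le j<k\le n$, put
$$B_{jk}=\sum_{i=j}^{k-1}\beta_i,\qquad b_{jk}(y)=y-\sum_{i=j}^{k-1}\alpha_i\hat g_i(y),\qquad W_{jk}=\frac{y_k-b_{jk}(y_j)}{B_{jk}}.$$
Set also $B_{jj}=0$ and $W_{jj}=w_j$. Thus $W_{jk}$ is the velocity that would lead from $y_j$ to $y_k$ if the input of the network were frozen at $y_j$.

Let $\rho_{jk}$ be the ratio of the map $z_0\mapsto(y_j,W_{jk})$ from $f_0$ to $f_j$, and put $\rho_{kj}=\rho_{jk}$. Under $\rho_{jk}\mathbb P$, the pair $(y_j,W_{jk})$ has exactly the law $q_j\otimes\gamma$. The key fact is that these weights vary slowly with both indices.

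**Lemma B.2 (Two-time weights).** *The maps $z_0\mapsto(y_j,W_{jk})$ are bi-Lipschitz bijections, $\rho_{00}=1$, and*
$$\|\log\rho_{jk}\|_{\psi_1}\lesssim K\tau,\qquad\|\rho_{jk}-\rho_{j'k'}\|_\ell\lesssim\ell Kh\,\big(|j-j'|+|k-k'|\big).$$

*Proof. Step 1: deterministic estimates.* Fix $j\le k$, let $p=k-j$, and regard the trajectory as a function of $(y_j,w_j)$. Write $F=\mathcal O(t)$ if $|F|\lesssim t(R+|w_j|)$ and, for fixed $y_j$, the function $F$ is $Ct$-Lipschitz in $w_j$.

The maps $\Phi_i^{\pm1}-\mathrm{id}$ are $CLh$-Lipschitz, and $L\tau\le c_*$. Hence $z_i-z_j$ is $CL|i-j|h$-Lipschitz in $z_j$. Since $|\hat g_i|\le R$, its norm is $\lesssim|i-j|h(R+|w_j|)$. For two trajectories with the same $y_j$, the first equation of (4) and the discrete Grönwall lemma remove the factor $L$ for the position. For $i\ge j-1$, we get
$$y_i-y_j=\mathcal O(|i-j|h),\qquad w_i-w_j=\mathcal O(L|i-j|h).$$
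Consequently, $\hat g_{i'}(y_i)-\hat g_{i'}(y_j)=\mathcal O(L|i-j|h)$ for every $i'$. By (4),
$$B_{jk}W_{jk}=\sum_{i=j}^{k-1}\Big[\beta_iw_i-\alpha_i\big(\hat g_i(y_i)-\hat g_i(y_j)\big)\Big].\tag{8}$$
It follows that $W_{jk}-w_j=\mathcal O(Lph)$, and that $W_{jk}$ is $CL$-Lipschitz in $z_j$.

Let $W'$ be $W_{j,k+1}$ or $W_{j-1,k}$. By (8), $W'=(B_{jk}W_{jk}+\beta V)/(B_{jk}+\beta)$, where, respectively,
$$\beta=\beta_k,\qquad V=w_k-\frac{\alpha_k}{\beta_k}\big(\hat g_k(y_k)-\hat g_k(y_j)\big),$$
or
$$\beta=\beta_{j-1},\qquad V=w_{j-1}+\frac1{\beta_{j-1}}\sum_{i=j}^{k-1}\alpha_i\big(\hat g_i(y_{j-1})-\hat g_i(y_j)\big).$$
In both cases, $V-w_j=\mathcal O(L(p+1)h)$ and $\beta/(B_{jk}+\beta)\lesssim1/(p+1)$. Therefore
$$W'-W_{jk}=\mathcal O(Lh).\tag{9}$$

*Step 2: factorization into small maps.* For fixed $y_j$, the maps $w_j\mapsto W_{jk}$ and $w_j\mapsto W'$ differ from the identity by $\frac12$-Lipschitz maps. They are thus bijections with $2$-Lipschitz inverses. The quantities $R+|w_j|$, $R+|W_{jk}|$ and $R+|W'|$ are comparable. We deduce the following.

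- The maps $z_0\mapsto z_j$ and $z_j\mapsto(y_j,W_{jk})$ are $C\tau$-small.
- By (9), the map $(y_j,W_{jk})\mapsto(y_j,W')$ is $Ch$-small.
- For $W'=W_{j-1,k}$, the map $(y_j,W')\mapsto(y_{j-1},W')$ is $Ch$-small.

For the last point, fix $W'$. Since $W'$ is $CL$-Lipschitz in $z_j$, the variable $w_j$ is then a $CL$-Lipschitz function of $y_j$. The increment $y_{j-1}-y_j$ is $CLh$-Lipschitz in $y_j$ and $Ch$-Lipschitz in $w_j$. At fixed $W'$, it is therefore $CLh$-Lipschitz in $y_j$.

*Step 3: the ratios.* Apply Lemma D.1(ii) to the first two maps, and use Lemma D.2(i) to express the second estimate under $\mathbb P$. This gives $\|\log\rho_{jk}\|_{\psi_1}\lesssim K\tau$.

The quotient $\rho_{j,k+1}/\rho_{jk}$ is the ratio of one $Ch$-small map. The quotient $\rho_{j-1,k}/\rho_{jk}$ is a product of two such ratios, from $f_j$ to $f_j$ and from $f_j$ to $f_{j-1}$. The same two lemmas, applied successively, bound the $\psi_1$ norms of the logarithms by $CKh$. Summing along a lattice path,
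$$\|\log\rho_{jk}-\log\rho_{j'k'}\|_{\psi_1}\lesssim Kh\,(|j-j'|+|k-k'|).$$
Finally, $\|\rho_{jk}\|_{2\ell}\le2$ because $\ell K\tau\le c_*$. Hölder's inequality and $|\rho-\rho'|\le(\rho+\rho')|\log\rho-\log\rho'|$ conclude the proof. ∎

By Lemmas B.1, B.2 and D.2(i), we have $\|\Delta_k(y_k)\|_4\lesssim K$ under $\mathbb P$.

### B.2 Velocity averaging

**Lemma B.3 (Decorrelation).** *Let $c_{jk}=\mathbb E[\rho_{jk}\Delta_j(y_j)\Delta_k(y_k)]$. Then $c_{jj}\le D^2$, and for $j<k$,*
$$|c_{jk}|\lesssim D\min\Big\{D,\ \frac M{(k-j)h}\Big\}.$$

*Proof.* The diagonal case is the definition of $D$. For $j<k$, write $B=B_{jk}\asymp(k-j)h$. Then
$$c_{jk}=\mathbb E_{(y,w)\sim f_j}\big[\Delta_j(y)\Delta_k(y')\big],\qquad y'=b_{jk}(y)+Bw .$$
The map $\Xi(y,w)=(y',w)$ is $C\tau$-small. Let $r$ be its ratio from $f_j$ to $f_k$. The image of $f_j$ under $\Xi$ has density $\xi=1/(r\circ\Xi^{-1})$ with respect to $f_k$. By Lemma D.1(ii), $\mathbb E_{f_k}\xi^\ell=\mathbb E_{f_j}r^{1-\ell}\le2$. Lemma D.2(ii) then gives
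$$\|F\circ\Xi\|_{L_2(f_j)}\lesssim b\quad\text{if}\quad\|F\|_{L_2(f_k)}\le b\ \text{ and }\ \|F\|_{L_4(f_k)}\lesssim(K/M)^2b.\tag{10}$$
With $F=\Delta_k$ and $b=D$, this proves $|c_{jk}|\lesssim D^2$.

Next, integrate by parts in the Gaussian variable $w$, at fixed $y$:
$$c_{jk}=\mathbb E_{f_j}\Big[\Delta_j(y)\ e_k(y')\cdot\Big(g_k(y')-\frac{s_k}Bw\Big)\Big].$$
This is justified by a cutoff, since $e_k$ is locally Lipschitz and $e_k$, $g_k$, $\Delta_k$ have all moments under $q_k$.

Under $f_k$, we have $\|e_k\cdot w\|_2\le M$, $\|e_k\|_8+\|g_k\|_8\lesssim R$ and $\big\||g_k|^2\big\|_\ell\lesssim d+\ell$. Lemma D.2(ii) yields
$$\|e_k\cdot g_k\|_2\lesssim\sqrt{d+\ell}\,M\lesssim M/B,$$
because $B\lesssim\tau$. Apply (10) to $e_k\cdot w$ and to $e_k\cdot g_k$, whose $L_4$ norms are $\lesssim R^2$. Cauchy–Schwarz gives $|c_{jk}|\lesssim DM/B$. ∎

Removing the weights one pair at a time would lose the cancellation. We remove them scale by scale, and bound the resulting error by the quantity being estimated.

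**Lemma B.4 (Averaging).** *For an integer interval $I\subset\{0,\dots,n-1\}$, let $S_I=h\sum_{k\in I}\Delta_k(y_k)$. Then*
$$\mathbb ES_I^2\lesssim h|I|\,\ell D\,(M+hD).$$

*Proof.* Define the finite number
$$\Lambda=\max\Big\{M^2,\ \max_I\frac{\mathbb ES_I^2}{h|I|}\Big\}.$$
Fix $I$, and let $Q_I=h^2\sum_{j,k\in I}\rho_{jk}\Delta_j(y_j)\Delta_k(y_k)$. By Lemma B.3,
$$\mathbb EQ_I\lesssim h|I|\Big(hD^2+\int_0^\tau\min\{D^2,DM/t\}\,dt\Big)\lesssim h|I|\,(hD^2+\ell DM).\tag{11}$$

Split $I$ repeatedly into halves, as evenly as possible. The partition $\mathcal P_i$ at depth $i$ has at most $2^i$ cells, each of diameter less than $2^{-i}|I|$. Let $\rho^{(i)}_{jk}$ be the value of $\rho$ at the left endpoints of the cells containing $j$ and $k$, and let $\rho^{(-1)}=1$.

On a product $J\times J'$ of cells of $\mathcal P_i$, the difference $\rho^{(i)}-\rho^{(i-1)}$ is a single random variable $\xi^{(i)}_{JJ'}$. By Lemma B.2, $\|\xi^{(i)}_{JJ'}\|_\ell\lesssim\ell K\tau2^{-i}$. With $m=\lceil3\ell\rceil$, telescoping gives
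$$Q_I-S_I^2=\sum_{i=0}^m\ \sum_{J,J'\in\mathcal P_i}\xi^{(i)}_{JJ'}S_JS_{J'}+h^2\sum_{j,k\in I}\big(\rho_{jk}-\rho_{jk}^{(m)}\big)\Delta_j(y_j)\Delta_k(y_k).\tag{12}$$

We have $\|S_J\|_2\le\sqrt{\Lambda h|J|}$ and $\|S_J\|_4\lesssim Kh|J|\le(K/M)\sqrt{\Lambda h|J|}$. By Cauchy–Schwarz and Lemma D.2(ii),
$$\mathbb E\big|\xi^{(i)}_{JJ'}S_JS_{J'}\big|\lesssim\ell K\tau\,2^{-i}\Lambda h\sqrt{|J||J'|}.$$
Since $\sum_{J,J'}\sqrt{|J||J'|}\le2^i|I|$, each depth contributes $\lesssim\ell K\tau\Lambda h|I|$. The last term of (12) has $L_1$ norm
$$\lesssim h^2|I|^2\cdot\ell K\tau2^{-m}\cdot K^2\lesssim h|I|\,K2^{-m}\le h|I|M^2 .$$

Combine these bounds with (11), divide by $h|I|$, and maximize over $I$. Since $M\le D$, we obtain
$$\Lambda\le C\ell D(M+hD)+C\ell^2K\tau\,\Lambda .$$
The last coefficient equals $Cc_*$. Choose $c_*$ so that it is at most $1/2$. ∎

**Lemma B.5 (Error on a window).** *If $z_0\sim f_0$ and $nh\le\tau$, then*
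$$\mathrm{TV}(\mathcal L(z_n),f_n)\lesssim\sqrt{\tau\ell D(M+hD)}+\tau(M+hK^2).$$

*Proof.* The distance is at most $\mathbb E|\log\rho_{nn}|$, and $\log\rho_{nn}=\sum_{k<n}\log r_k(z_k)$. By Lemmas B.1, B.2 and D.2(i),
$$\mathbb E|\log r_k(z_k)-h\Delta_k(y_k)|\lesssim hM+h^2K^2 .$$
Sum over $k$, and apply Lemma B.4 to the whole window. ∎

## C Proofs of the Lower Bounds

In this appendix, constants depend only on $\kappa$.

### C.1 Proof of Proposition 3.4

A tiny error first gathers the samples near a fine lattice. The Gaussian gives this region exponentially small mass, so large errors are cheap there. They move the samples to coarser and coarser lattices.

*Step 1: a conserved coordinate.* Put $\nu_k=s_k/\sqrt{1+s_k^2}$, $\bar y_k=y_k/\sqrt{1+s_k^2}$ and $\bar z_k=(\bar y_k,w_k)$. Then $g_k=\nu_k\bar y_k$. With predictor $g_k+e_k$, scheme (4) reads $\bar z_{k+1}=E_k\bar z_k-p_ke_k$, where
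$$E_k=\begin{pmatrix}\cos(\nu_k\omega_k)&\sin(\nu_k\omega_k)\\-\sin(\nu_k\omega_k)&\cos(\nu_k\omega_k)\end{pmatrix}+O(h^2),\qquad p_k=\begin{pmatrix}\nu_kh\\\omega_k\end{pmatrix}+O(h^2).$$
Let $\mu_k$ be the first row of $E_{N-1}\cdots E_k$, and set $\xi_k=\mu_k\bar z_k$. Then $\xi_N=\bar y_N$ and $\xi_{k+1}=\xi_k-(\mu_{k+1}p_k)e_k$. Moreover,
$$\mu_k=(\cos\phi_k,\sin\phi_k)+O(hT),\qquad\phi_k=\sum_{i\ge k}\nu_i\omega_i .$$
When $1/(2\kappa)\le s_k\le1/\kappa$, we have $0\le\phi_{k+1}\le1.1$, and thus $\mu_{k+1}p_k\ge ch$. On this window, choose $e_k=-hU_k(\mu_k\bar z)/(\mu_{k+1}p_k)$, so that
$$\xi_{k+1}=\xi_k+hU_k(\xi_k).$$
Elsewhere, set $e_k=0$. If all angles vanish, each $E_k$ is diagonal, so $e_k$ depends on $y$ only.

Both $\xi_0$ under the initial law and $\mu_k\bar z$ under $f_k$ have independent centered Gaussian coordinates, of variance at least $1/4$. Modulo any period $b\le1$, the density of such a coordinate is at most twice the uniform density.

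*Step 2: the fields.* Let $\eta=10^{-5}$. Let $\varphi$ be continuous and $1$-periodic, equal to $-x$ for $|x|\le\frac12-\eta$, and affine on $[\frac12-\eta,\frac12+\eta]$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\frac1{150}]$ and to $0$ on $[\frac1{70},\infty)$.

Put $\lambda=c_1L$ and $J=\lfloor c_2L\rfloor$. We use stages $i=0,\dots,J$, each of $\lceil\log(1/\eta)/(\lambda h)\rceil$ steps. They fit in the window when $c_2$ is small relative to $c_1$. At step $r\ge0$ of stage $i$, with overall index $k$, set $b=3^{i-J}$ and
$$Z_k=b\big(\mathbb Z+\{0,\pm(1-\lambda h)^r/3\}\big),\qquad U_k(\xi)=\lambda b\;\chi\Big(\frac{\operatorname{dist}(\xi,Z_k^d)}{b\sqrt d}\Big)\,\varphi(\xi/b).$$
Here $\varphi$ acts coordinatewise, and the factor $\chi$ is omitted in stage $0$. Outside the stages, $U_k=0$. Each $U_k$ is $C\lambda$-Lipschitz and bounded by $\lambda b\sqrt d$.

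A Gaussian coordinate as in Step 1 lies within $b/48$ of $Z_k$ with probability at most $1/4$. By Hoeffding's inequality, such a Gaussian vector $\xi$ satisfies
$$\mathbb P\big(\operatorname{dist}(\xi,Z_k^d)<b\sqrt d/70\big)\le e^{-d/8}.\tag{13}$$
Hence $\|e_k\|_{L_2(f_k)}\le C\lambda\sqrt d\,(3^{-J}+e^{-d/16})$.

*Step 3: the trajectories.* Call a coordinate good if it starts within $(\frac12-\eta)3^{-J}$ of $3^{-J}\mathbb Z$. Each coordinate is bad with probability at most $4\eta$. For $d\ge C$, with probability at least $0.9$, at most $8\eta d$ coordinates are bad and $|\bar z_0|\le2\sqrt d$. We work on this event.

We claim that, after the stage of period $b$, every good coordinate is within $\eta b/2$ of $b\mathbb Z$. This holds for stage $0$, by linear contraction.

In a later stage, a good coordinate starts within $\eta b/6$ of $b(\mathbb Z+\{0,\pm1/3\})$. While the cutoff equals $1$, the coordinate is contracted toward the nearest point of $b\mathbb Z$ by the factor $1-\lambda h$ at each step. It therefore stays within $\eta b/6$ of $Z_k$. Bad coordinates are always within $b/2$ of $Z_k$. Thus
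$$\operatorname{dist}(\xi_k,Z_k^d)^2\le(\eta^2+2\eta)\,b^2d\le b^2d/150^2 .$$
So the cutoff remains equal to $1$, and the claim follows by induction.

After the last stage, $\operatorname{dist}(\bar y_N,\mathbb Z^d)\le\sqrt d/150$. Under $q_N$, this distance is at least $\sqrt d/70$ with probability at least $0.9$, by (13). Both lower bounds follow.

*Step 4: boundedness.* Let $\hat g_k$ be the projection of $g_k+e_k$ onto the ball of radius $L\sqrt d$. For small $c_1$ and $L\ge C$, it is $L$-Lipschitz in $(y/s_k,w)$. By (5), it has the stated accuracy. On the event of Step 3, $|\bar z_k|+|e_k|\le C(1+\lambda)\sqrt d\le L\sqrt d$, so the projection does not change those trajectories. ∎

### C.2 Proof of Proposition 3.5

*Step 1: dimension one.* Since $X=0$, the initial law is $f_0$. In the variables $\bar z=(\bar y,w)=(y/s_k,w)$, each $f_k$ is standard Gaussian and $g_k=\bar y$. For $\hat g_k=\bar y-u_k(\bar y)$, a step is a rotation by $\omega_k$ plus the displacement $(e^h-\cos\omega_k,\ \sin\omega_k)\,u_k(\bar y)$. Its Jacobian determinant is $1+(e^h\cos\omega_k-1)u_k'(\bar y)$.

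Form $\lfloor L/M\rfloor$ consecutive groups of $\lfloor M/(Lh)\rfloor$ steps. In group $j$, take
$$u_k(\bar y)=M\sin(L\bar y/M+\vartheta_j),$$
where the phases $\vartheta_j$ are independent and uniform on $[0,2\pi]$. After the last group, take $u_k=0$.

Fix $\bar z_0$ with $|\bar z_0|\le1/(4\kappa)$. For small $M$, we have $|\bar z_k|\le1/(2\kappa)$ throughout. The ratio $\rho$ of the whole sampler from $f_0$ to $f_N$ satisfies
$$\log\rho=h\sum_ku_k'(\bar y_k)+O(M+hL^2).$$
Within each group, replace $\bar y_k$ by the value $\tilde y_k$ obtained by pure rotation from the start of that group. Then $|\bar y_k-\tilde y_k|\lesssim M^2/L$. Since $hL^2\le LM$,
$$\log\rho=S+O(LM),\qquad S=\sum_j\operatorname{Re}\big(e^{\mathrm i\vartheta_j}H_j\big),\qquad H_j=hL\sum_{k\in\text{group }j}e^{\mathrm iL\tilde y_k/M}.$$
Each $H_j$ depends only on earlier phases. The arguments of its terms differ from that of the first by at most $1/2$, so $M/3\le|H_j|\le M$.

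Thus $S$ is a sum of martingale differences bounded by $M$, and $\mathbb ES^2\asymp LM$. Azuma's inequality gives $\mathbb ES^4\lesssim(LM)^2$. By the Paley–Zygmund inequality, $|S|\ge c\sqrt{LM}$ with probability at least $c$. For small $LM$, the same holds for $|\log\rho|$.

The total variation distance equals $\frac12\mathbb E_{f_0}|1-\rho|$, and the chosen initial points have probability at least $c$. Hence some choice of phases gives a distance of at least $c\sqrt{LM}$.

*Step 2: dimension $d$.* Apply Step 1 in each coordinate, with $M/\sqrt d$ in place of $M$. Kontorovich (2025) proves that, for a universal $c>0$ and all laws $P,Q$,
$$\mathrm{TV}(P^{\otimes d},Q^{\otimes d})\ge c\min\{1,\sqrt d\ \mathrm{TV}(P,Q)\}.$$
This gives the lower bound $c(L\sqrt dM)^{1/2}$.

Finally, project the predictors onto the ball of radius $R$. By (5), their error is at most $2M$. Along the original trajectories, $|\hat g_k|\le|\bar z_0|+CM$. The projection therefore changes the output with probability at most $M$. This is at most half of the lower bound when $L\sqrt dM$ is small enough. ∎

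## D Technical Lemmata

The first lemma rests on the classical Gaussian change of variables (Ramer, 1974). Conditioning on $X$ makes it uniform over all data distributions.

**Lemma D.1.** *Let $\zeta=(G,w)$ be standard Gaussian in $\mathbb R^{2d}$, and write $\mathcal DV=\operatorname{div}V-\zeta\cdot V$.*

*(i) Let $V$ be Lipschitz with $|V(\zeta)|\le L(R+|\zeta|)$. Suppose that it satisfies one of the two conditions on the derivative in the definition of a $1$-small map. Then $\|\mathcal DV\|_{\psi_1}\le C_0K$.*

*(ii) Let $\Psi$ be $t$-small, with $|j-k|h\le t$ and $Kt\le c$. Let $r$ be its ratio from $f_j$ to $f_k$, and let $z=(X+s_jG,w)$. Write $\Psi(z)=(X+s_kG',w')$ and, for fixed $X$, define $\bar u(\zeta)=(G',w')-\zeta$. Then*
$$\|\log r(z)\|_{\psi_1}\lesssim Kt,\qquad\big\|\log r(z)-\mathbb E[\mathcal D\bar u\mid z]\big\|_2\lesssim K^2t^2 .$$

*Proof.* (i) For $|\lambda|\le1/(2L)$, the map $\mathrm{id}+\lambda V$ is a bi-Lipschitz bijection. In the triangular case, one inverts it one block at a time. Hence
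$$r_\lambda=\frac{\gamma(\zeta+\lambda V)\det(\mathbf I+\lambda\nabla V)}{\gamma(\zeta)}$$
has mean one. A $p\times p$ matrix $H$ with $\|H\|\le\frac12$ satisfies $|\log\det(\mathbf I+H)-\operatorname{tr}H|\le p\|H\|^2$. Apply this to $\lambda\nabla V$, or to its diagonal blocks. With $Q=1+|\zeta|^2/d$, we get
$$|\log r_\lambda-\lambda\mathcal DV|\le3\lambda^2K^2Q.\tag{14}$$
Note that $\mathbb Ee^{Q/8}\le2$. For $\lambda=\pm1/(5K)$, Cauchy–Schwarz gives
$$\mathbb Ee^{\lambda\mathcal DV/2}\le(\mathbb Er_\lambda)^{1/2}(\mathbb Ee^{Q/8})^{1/2}\le\sqrt2,$$
which proves (i).

(ii) Since $s_j,s_k\in[1/2,1]$ and $|s_j/s_k-1|\lesssim t$, we can write $\bar u=\lambda V$, with $\lambda=Ct$ and $V$ as in (i). The corresponding $r_\lambda$ is the ratio $r_X$ of $\Psi$ between the conditional laws given $X$. By (14) and (i), uniformly in $X$,
$$\|\log r_X\|_{\psi_1}\lesssim Kt,\qquad\|\log r_X-\mathcal D\bar u\|_2\lesssim K^2t^2 .$$
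Bayes' formula gives $r(z)=\mathbb E[r_X\mid z]$. Apply Jensen's inequality to the convex function $x^p+x^{-p}$, with $p=1/(CKt)\ge1$. This proves the first bound.

Finally, $|x-1-\log x|\le(1+x)(\log x)^2$. Both $r-1-\log r$ and $r_X-1-\log r_X$ therefore have $L_2$ norm $\lesssim K^2t^2$. Taking conditional expectations in $r_X-1=\mathcal D\bar u+O_{L_2}(K^2t^2)$ proves the second bound. ∎

**Lemma D.2.** *(i) Let $\mathbb Q=\rho\mathbb P$ be a probability measure with $\|\log\rho\|_{\psi_1(\mathbb P)}\le1$. Then*
$$\|F\|_{L_1(\mathbb P)}\le\sqrt2\,\|F\|_{L_2(\mathbb Q)},\qquad\|F\|_{\psi_1(\mathbb P)}\le2\|F\|_{\psi_1(\mathbb Q)}.$$
*(ii) If $\|F\|_2\le b$ and $\|F\|_4\lesssim(K/M)^2b$, then $\mathbb E[|\xi||F|^2]\lesssim\|\xi\|_\ell\,b^2$ for every random variable $\xi$.*

*Proof.* (i) For $H\ge0$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbb P}H\le(\mathbb E_{\mathbb P}\rho^{-1})^{1/2}(\mathbb E_{\mathbb Q}H^2)^{1/2}\le\sqrt2\,(\mathbb E_{\mathbb Q}H^2)^{1/2}.$$
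Take $H=|F|$, and then $H=\exp\big(|F|/(2\|F\|_{\psi_1(\mathbb Q)})\big)$.

(ii) By Hölder's inequality and interpolation,
$$\mathbb E[|\xi||F|^2]\le\|\xi\|_\ell\,\|F\|_2^{2-4/\ell}\,\|F\|_4^{4/\ell}.$$
It remains to use $\ell\ge4$ and $(K/M)^{8/\ell}\le e^8$. ∎
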